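\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nb}[1]{\lVert #1\rVert_{(\beta)}}
\newcommand{\nr}[1]{\lVert #1\rVert_{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Kolmogorov--Smirnov Theorem for Random Matrices and a Distribution-free Test on the Number of Biclusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
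A bicluster is a submatrix whose entries share one distribution, yet the Tracy--Widom test on the number of biclusters is built on means and variances alone. We develop a test that uses the whole distribution. The entries are ranked within each fitted group, and the statistic is the maximum, over all thresholds, of the operator norm of the centered indicator matrix. For independent entries and dimensions proportional to $m$, we prove that the statistic computed from the correct partition converges in law to the maximum of an Airy process minus a parabola. The distributions are arbitrary, and the partition may have up to $m^{1/6-\epsilon}$ groups of any size and shape. A complex-valued version converges to the $TW_1$ law. The proof rests on an invariance principle for the largest of polynomially many dependent operator norms. For a fixed number of groups with order $m^2$ entries each, every structure with too few biclusters is rejected once the Kolmogorov distances between the groups exceed a constant times $m^{-1/2}$. With a supplementary rejection rule, the test attains the sharp worst-case detection threshold for dense low-rank local alternatives, without knowing how the distributions differ.
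\end{abstract}

\section{Introduction}

Biclustering describes a relational data matrix $A\in\mathbb{R}^{n\times p}$ by a few homogeneous submatrices and a background. Watanabe and Suzuki \cite{WS} proposed a test on the number $K$ of these submatrices that does not force them to lie on a grid. In their model, homogeneous means that the entries of a group are i.i.d. Their statistic is the largest singular value of $A$ after each fitted group has been centered and scaled.

The hypothesis concerns distributions, but the statistic uses two moments. Suppose that a bicluster has the same mean and variance as the background and a different shape. Under the usual tail conditions, the largest singular value of the standardized matrix then has the same limit as if the bicluster were absent \cite{PY}. Heavy tails cause the opposite error, because they destroy the Tracy--Widom limit under the null hypothesis \cite{DY}. For ordinary samples, the Kolmogorov--Smirnov test avoids both problems. This paper establishes its matrix analogue.

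\paragraph{Spectral tests on the number of biclusters $K$.}
Tracy--Widom tests for grid structures were given in \cite{BS,Lei,WS0}. The test of \cite{WS} covers disjoint biclusters. Its null limit is proved for sub-exponential entries, $O(m^{1/42-\epsilon})$ submatrices with sides at least of order $m^{8/21}$, and a consistent localization algorithm, where $n,p\propto m$. Its power is proved when the group means are separated.

\paragraph{Rank-based and adaptive methods.}
Arias-Castro and Liu \cite{AL} detect a submatrix with elevated entries by a rank scan. Cape, Yu and Liao \cite{CYL} and Liao and Cape \cite{LC} apply spectral methods to the matrix of normalized ranks. A single score of this kind is insensitive to changes of distribution that are orthogonal to it. For a known low-rank model, the best entrywise transformation was identified in \cite{LKZ,PWBM}, and it can be estimated when the signal is additive \cite{MRY}. We scan over the transformation instead. The main difficulty is then the null law of a maximum of many dependent operator norms.

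\paragraph{Edge limits of matrix-valued processes.}
The maximum of the Airy$_2$ process minus a parabola has the $TW_1$ law \cite{Joh,CQR}, and so does the limiting maximal height of non-intersecting Brownian bridges and excursions \cite{Lie,NR}. Sodin \cite{Sod} studied multi-time edge limits of time-dependent Wigner matrices. Huang and Zhang \cite{HZ} proved that the Laguerre process converges to the Airy$_\beta$ line ensemble; see also \cite{HXX}. We use the result of \cite{HZ} for Gaussian matrices. Our task is to reach it from a jump process built from ranks, with the maximum taken over the entire time range.

\medskip
The simplest case of our main theorem reads as follows. Let $A$ be an $n\times n$ matrix of i.i.d.\ continuous random variables with empirical distribution function $\hat F$. Then
\begin{equation}\label{eq:intro}
2^{5/3}n^{1/6}\Big(\sup_{x\in\mathbb{R}}\big\lVert\big(\one\{A_{ij}\le x\}-\hat F(x)\big)_{ij}\big\rVert_{\mathrm{op}}-\sqrt n\Big)\rightsquigarrow\sup_{\tau\in\mathbb{R}}\big(\cA^{(1)}(\tau)-\tau^2\big),
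\end{equation}
where $\cA^{(1)}$ is the top line of the Airy$_{\beta=1}$ line ensemble. Theorem \ref{th:null} extends \eqref{eq:intro} to rectangular matrices, to weighted statistics, to arbitrary distributions, and to any correct partition into at most $m^{1/6-\epsilon}$ groups. It also gives a version whose limit is exactly $TW_1$. The main tool, Theorem \ref{th:inv}, is an invariance principle that holds for any polynomially large family of bounded standardized scores.

Theorem \ref{th:alt} gives a lower bound on the statistic that holds for all under-fitted structures at once. Theorem \ref{th:local} shows that, for dense low-rank local alternatives, not knowing the distributions costs nothing in the worst-case detection threshold. As in \cite{WS}, the asymptotic level is exact when localization is consistent. We provide a polynomial-time algorithm with this property for fixed $K$, separated distributions, and row and column classes of linear size. A version that searches over all structures controls the level without any localization assumption.

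Sect.~\ref{sec:model} sets up the model. Sect.~\ref{sec:stat} defines the statistic and treats the null and alternative cases, and Sect.~\ref{sec:local} treats local alternatives. Sects.~\ref{sec:disc} and \ref{sec:conc} discuss limitations and conclude. Supporting proofs and the localization algorithm are in the appendices.

\section{Problem setting and statistical model for a distribution-free test}\label{sec:model}

A \emph{partition} $g=(g_{ij})$ assigns to each entry a label in $\{0,\dots,K\}$. Its groups $\cI_k=\{(i,j):g_{ij}=k\}$ are nonempty and have sizes $N_k$. We call $g$ a \emph{bicluster structure} if $\cI_k=I_k\times J_k$ for every $k\ge1$; the group $\cI_0$ is then the background. Partitions that differ only in their labels are identified. The true partition $g$ is deterministic, and the model is
\begin{equation}\label{eq:model}
A_{ij}\sim F_{g_{ij}}\quad\text{independently},
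\end{equation}
where $F_0,\dots,F_K$ are arbitrary distribution functions. They may depend on the matrix size, may have atoms, and need not have any moments. Following \cite{WS}, we test
\[
\mathrm{(N)}:\ K=K_0\qquad\text{against}\qquad\mathrm{(A)}:\ K>K_0,
\]
and call the two cases realizable and unrealizable. The estimate $\hat K$ is the first value $K_0=0,1,\dots$ that is not rejected.

\paragraph{Notations.}
An event holds \emph{with high probability} (w.h.p.) if, for every $D>0$, it fails with probability at most $m^{-D}$ for large $m$. We write $X\prec Y$ if $|X|\le m^{\epsilon'}Y$ w.h.p.\ for every $\epsilon'>0$. These bounds are uniform in deterministic indices, so they survive unions of polynomially many events. The letters $C$, $C'$, $c'$, $c''$ denote positive constants. The indicator matrix of a set $\Omega$ of entries is $\one_\Omega$.

We treat a real and a complex version together. For $\beta\in\{1,2\}$ put $q=p/\beta$, with $p$ even if $\beta=2$. Let $\Gamma=I_p$ if $\beta=1$. If $\beta=2$, let $\Gamma$ be the $p\times q$ matrix with columns $(e_{2j-1}+\mathrm{i}e_{2j})/\sqrt2$, so that $X\Gamma$ merges adjacent columns of $X$ into complex ones. For real $X$ define $\nb{X}=\op{X\Gamma}$. Then $\op{X}/\sqrt2\le\nb{X}\le\op{X}$. Set
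\[
\mu=\sqrt n+\sqrt q,\qquad \gamma=\tfrac12\big(n^{-1/2}+q^{-1/2}\big)^{1/3},\qquad c_0=\lim_{m\to\infty}\frac{\mu^2}{4\sqrt{nq}}\ge1 .
\]

Let $\cA^{(\beta)}(\tau)$ be the top line of the Airy$_\beta$ line ensemble of \cite[Definition 1.1]{HZ} at time $2\tau$. This process is continuous and stationary, with marginal law $TW_\beta$. In this normalization $\cA^{(2)}$ is the Airy$_2$ process. (The process $\cA^{(1)}$ should not be confused with the Airy$_1$ process of flat growth models.) For $c>0$ put
\[
\cS_{\beta,c}=\sup_{\tau\in\mathbb{R}}\big(\cA^{(\beta)}(\tau)-c\tau^2\big).
\]

We often use the matrix Bernstein inequality \cite{Tro} in the following form. If $T_l$ are independent centered Hermitian matrices of dimension $O(m)$ with $\op{T_l}\le b$ and $\op{\sum_l\E T_l^2}\le v$, then $\op{\sum_lT_l}\prec\sqrt v+b$. The same bound holds for an $n\times p$ matrix with independent centered entries bounded by $b$, if the variances sum to at most $v$ in every row and column.

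\paragraph{Assumptions.}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item The ratios $n/m$ and $p/m$ converge to positive limits as $m\to\infty$. This is assumed throughout.
\item The statistic uses a fixed $C^2$ weight $w:[0,1]\to(0,\infty)$. The function $\varphi(t)=w(t)\sqrt{t(1-t)}$ has a unique maximizer $t_0$, with $\varphi(t_0)=1$ and
\[
\kappa:=-4t_0^2(1-t_0)^2\varphi''(t_0)>0 .
\]
The Kolmogorov--Smirnov choice is $w\equiv2$, for which $\kappa=1$.
\item In the realizable case, $K\le m^{1/6-\epsilon}$ for a fixed $\epsilon\in(0,1/6]$.
\end{enumerate}

\section{A test statistic for determining the number of biclusters}\label{sec:stat}

Attach to each entry an independent uniform key on $[0,1]$, and use the keys to break ties. Given a partition $g'$, let $V_{ij}$ be the rank of $A_{ij}$ within its group under $g'$, divided by the size of that group. With $\mathcal{T}=\{l/(np):0\le l\le np\}$, define
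\begin{equation}\label{eq:stat}
X(t)=\big(\one\{V_{ij}\le t\}-t\big)_{ij},\qquad D(g')=\max_{t\in\mathcal{T}}w(t)\nb{X(t)},\qquad S(g')=\frac{D(g')-\mu}{\gamma}.
\end{equation}
For a fitted structure $\hat g$ with at most $K_0$ biclusters, the test at level $\alpha$ is
\begin{equation}\label{eq:rule}
\text{reject (N) if }S(\hat g)\ge s(\alpha),
\end{equation}
where $s(\alpha)$ is the upper $\alpha$ quantile of $\cS_{\beta,c}$ and $c=\kappa c_0$.

\begin{theorem}[Realizable case]\label{th:null}
Assume \eqref{eq:model} and (i)--(iii), where $g$ is any partition. The law of $S(g)$ does not depend on $F_0,\dots,F_K$, and
\[
S(g)\rightsquigarrow\cS_{\beta,c},\qquad c=\kappa c_0,
\]
uniformly in $g$. The limit is finite and has a continuous distribution function. In particular, for $\beta=2$ and $w(t)=2+(1-c_0^{-1})(2t-1)^2$,
\begin{equation}\label{eq:TW}
4^{1/3}S(g)\rightsquigarrow TW_1 .
\end{equation}
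\end{theorem}

Taking $K=0$, $n=p$, $\beta=1$ and $w\equiv2$ gives \eqref{eq:intro}. Since the law of $S(g)$ is free of the $F_k$, the test can also be calibrated by permuting ranks within groups, which is exact in finite samples when $g$ is given. The proof uses the following result.

\begin{theorem}[Invariance principle at the edge]\label{th:inv}
Fix $C_0\ge1$. Let $\Theta$ be a set with $|\Theta|\le m^{C_0}$, and let $\varphi_\theta\in[1/C_0,C_0]$ for $\theta\in\Theta$. Let $\xi=(\xi(\theta))_{\theta\in\Theta}$ be a real random vector with $\E\xi(\theta)=0$, $\E\xi(\theta)^2=1$ and $|\xi(\theta)|\le C_0$. Let $\zeta$ be the centered Gaussian vector with the same covariance. For independent copies $\xi_{ij}$ of $\xi$ put
\[
\mathcal{M}_\xi=\max_{\theta\in\Theta}\varphi_\theta\nb{(\xi_{ij}(\theta))_{ij}},
\]
and define $\mathcal{M}_\zeta$ likewise. For every $\epsilon'>0$ and all large $m$, uniformly over $1$-Lipschitz functions $\psi$,
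\[
|\E\psi(\mathcal{M}_\xi)-\E\psi(\mathcal{M}_\zeta)|\le m^{-1/2+\epsilon'} .
\]
\end{theorem}

Theorem \ref{th:inv} is proved in Appendix \ref{ap:inv}. It places no restriction on the dependence across $\theta$. Its error is $m^{-1/3+\epsilon'}$ on the Tracy--Widom scale $\gamma\asymp m^{-1/6}$, which matches the rate known for a single matrix \cite{SX}.

\begin{proof}[Proof of Theorem \ref{th:null}]
For $(i,j)\in\cI_k$, let $U_{ij}$ be $F_k(A_{ij}-)$ plus the key times $F_k(A_{ij})-F_k(A_{ij}-)$. The $U_{ij}$ are i.i.d.\ uniform on $[0,1]$. Almost surely their order within each group is the order that defines $V$. This proves that $S(g)$ is distribution-free. Write
\[
Y(t)=\big(\one\{U_{ij}\le t\}-t\big)_{ij},\qquad \Delta(t)=X(t)-Y(t).
\]
The entries of $Y(t)$ are independent. The next two lemmas, proved in Appendix \ref{ap:rank}, control the effect of ranking.

\begin{lemma}\label{lm:crude}
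Let the $U_{ij}$ be independent with densities at most $2$ on $[0,1]$, and suppose that these densities average to $1$ over each group. Then $\op{\Delta(t)}\prec(K+1)^{1/2}m^{1/4}$, uniformly in $t\in[0,1]$.
\end{lemma}

\begin{lemma}\label{lm:fine}
Let the $U_{ij}$ be i.i.d.\ uniform, assume (iii), and fix $t_1>0$. Uniformly in $t\in[t_1,1-t_1]$, w.h.p.
\[
\big|\nb{X(t)}-\nb{Y(t)}\big|\le m^{-1/6-\epsilon}.
\]
\end{lemma}

We first discard extreme thresholds. The sub-Gaussian norm of an entry of $Y(t)$ tends to zero as $t(1-t)\to0$. By the standard net bound \cite[Theorem 4.4.5]{Ver}, we can fix $t_1>0$ with $t_0\in(t_1,1-t_1)$ such that, w.h.p., $w(t)\op{Y(t)}\le\mu/4$ for all $t\in\mathcal{T}$ outside
\[
\Theta=\mathcal{T}\cap[t_1,1-t_1].
\]
By Lemma \ref{lm:crude}, these thresholds contribute at most $\mu/2$ to $D(g)$. The grid point nearest to $t_0$ contributes $(1+o(1))\mu$, by Lemmas \ref{lm:crude} and \ref{lm:reg}. So w.h.p.\ the maximum in \eqref{eq:stat} is attained in $\Theta$.

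Put $\xi_{ij}(t)=Y_{ij}(t)/\sqrt{t(1-t)}$ and $\varphi_t=\varphi(t)$. Lemma \ref{lm:fine} gives $D(g)=\mathcal{M}_\xi+o(\gamma)$ w.h.p. By Theorem \ref{th:inv}, the Wasserstein distance between $\mathcal{M}_\xi/\gamma$ and $\mathcal{M}_\zeta/\gamma$ tends to zero. Here $\zeta$ is a Brownian bridge divided by its standard deviation. The following lemma, proved in Appendix \ref{ap:gauss}, identifies the limit.

\begin{lemma}\label{lm:gauss}
We have $(\mathcal{M}_\zeta-\mu)/\gamma\rightsquigarrow\cS_{\beta,c}$. The limit is finite and has a continuous distribution function.
\end{lemma}

None of these bounds depends on $g$ except through (iii), so the convergence is uniform.

For the weight in \eqref{eq:TW}, put $x=2t-1$. Then
\[
\varphi(t)=\big(1+\tfrac12(1-c_0^{-1})x^2\big)\sqrt{1-x^2}\le e^{-x^2/(2c_0)} .
\]
Thus (ii) holds with $t_0=1/2$ and $\kappa=1/c_0$, so $c=1$. Johansson's identity \cite{Joh,CQR} states that $4^{1/3}\cS_{2,1}$ has the $TW_1$ law.
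\end{proof}

\begin{corollary}\label{co:level}
Assume \eqref{eq:model} and (i)--(iii), and let $g$ be a bicluster structure with $K=K_0$.
\begin{enumerate}
\item[(a)] If $\Pr(\hat g=g)\to1$, the rejection probability of \eqref{eq:rule} tends to $\alpha$.
\item[(b)] If $\hat g$ minimizes $S$ over all structures with at most $K_0$ biclusters, the rejection probability is at most $\alpha+o(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $S(\hat g)=S(g)$ with probability tending to one. In (b), $S(\hat g)\le S(g)$.
\end{proof}

Part (b) requires no separation between the groups. Appendix \ref{ap:loc} gives a polynomial-time estimator for part (a), under the conditions stated there.

We turn to the alternative. Define
\[
\delta=\min_{k\ne l}\sup_x|F_k(x)-F_l(x)|,\qquad N_*=\min\{N_1,\dots,N_K,\ N_0/(K+1)\}.
\]

\begin{theorem}[Unrealizable case]\label{th:alt}
Assume \eqref{eq:model}, (i) and (ii), and let $g$ be a bicluster structure with $K\ge1$. With probability at least $1-e^{-m}$, every structure $g'$ with fewer than $K$ biclusters satisfies
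\[
D(g')\ge c'\delta\sqrt{N_*/K}-C\sqrt m .
\]
The constants depend only on $w$ and the limits in (i). Hence, if $\delta^2N_*\ge C'Km$ for a large enough constant $C'$, then $S(\hat g)\ge m^{2/3}$ with the same probability, however $\hat g$ is fitted.
\end{theorem}
\begin{proof}
Let $\Xi(x)=(\one\{A_{ij}\le x\}-F_{g_{ij}}(x))_{ij}$. We first show that
\begin{equation}\label{eq:noise}
\Pr\Big(\sup_x\op{\Xi(x)}\le C\sqrt m\Big)\ge1-e^{-m}.
\end{equation}
Fix unit vectors $u,v$ and let $Z=\sup_x|u^\top\Xi(x)v|$. Symmetrize with random signs and condition on $A$. The supremum is then at most a maximum of partial sums with total variance $1$, so Doob's inequality gives $\E Z\le4$. Changing $A_{ij}$ changes $Z$ by at most $|u_iv_j|$. McDiarmid's inequality gives $\Pr(Z>4+y)\le e^{-2y^2}$. A union bound over $1/4$-nets of the two spheres, which contain at most $9^{n+p}$ pairs, proves \eqref{eq:noise}.

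The rest of the proof is deterministic. Let $g'$ have $K_0<K$ biclusters and groups $\cI'_h$. The rank of $\one_{\cI_k}$ is at most $r_k$, where $r_k=1$ for $k\ge1$ and $r_0=K+1$. Define $r'_h$ for $g'$ in the same way. Since $\sum_hr'_h\le2K$, each $k$ has an index $h(k)$ with
\[
|\cI_k\cap\cI'_{h(k)}|\ge r'_{h(k)}N_k/(2K).
\]
There are more true groups than fitted groups, so $h(k)=h(l)=:h$ for some $k\ne l$.

Choose $x$ with $|F_k(x)-F_l(x)|\ge\delta/2$. Let $t$ be the smallest point of $\mathcal{T}$ that is at least the fraction of entries of $\cI'_h$ with $A_{ij}\le x$. Then $\one\{V_{ij}\le t\}=\one\{A_{ij}\le x\}$ on $\cI'_h$. After possibly exchanging $k$ and $l$, we have $|F_k(x)-t|\ge\delta/4$.

On $\Omega=\cI_k\cap\cI'_h$, the matrix $X(t)-\Xi(x)$ equals the constant $F_k(x)-t$. The matrix $\one_\Omega$ is an entrywise product of matrices of ranks at most $r_k$ and $r'_h$. Its nuclear norm is therefore at most $(r_kr'_h|\Omega|)^{1/2}$. Taking the inner product with $\one_\Omega$ gives
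\[
\op{X(t)-\Xi(x)}\ge\frac\delta4\sqrt{\frac{|\Omega|}{r_kr'_h}}\ge\frac\delta4\sqrt{\frac{N_*}{2K}} .
\]
The claim follows from \eqref{eq:noise} and $D(g')\ge(\min w)\op{X(t)}/\sqrt2$.
\end{proof}

For fixed $K$ and groups with order $m^2$ entries, a Kolmogorov distance of $Cm^{-1/2}$ is thus enough. For fixed $K$ and $\delta$, groups with $Cm$ entries are enough. The corresponding result of \cite{WS} assumes separated means and at least $m^{3/2+\epsilon}$ entries.

\section{The detection threshold for local alternatives}\label{sec:local}

We now determine the constant in the rate $m^{-1/2}$. Let $g$ be a bicluster structure with a fixed number $K_0$ of biclusters, and let the $F_k$ be continuous. A \emph{local alternative} is given by
\begin{equation}\label{eq:local}
A_{ij}=F_{g_{ij}}^{-1}(U_{ij}),\qquad U_{ij}\ \text{independent with density }1+M_{ij}h(u)\text{ on }[0,1].
\end{equation}
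Here $h$ is a fixed bounded function with $\int h=0$ and $\int h^2=1$. The matrix $M$ has bounded rank and entries $O(m^{-1/2})$, and it sums to zero over each group. One example is a faint additional bicluster with sides proportional to $m$ inside the background, where $F_0$ is the pooled distribution of the two. The function $h$ is unknown. It may describe a change of location, of scale, or of any other feature.

Fix a sequence $f_1,f_2,\dots$ that is dense in $\{f\in L^2[0,1]:\int f=0,\ \int f^2=1\}$ and consists of finite linear combinations of the functions $\one\{u\le t\}$. In the spirit of power enhancement \cite{FLY}, we supplement \eqref{eq:rule} by the rule
\begin{equation}\label{eq:extra}
\text{reject (N) if }\max_{l\le d}\op{(f_l(V_{ij}))_{ij}}>(1+1/d)(\sqrt n+\sqrt p).
\end{equation}

\begin{theorem}[Sharp adaptive threshold]\label{th:local}
Let the ranks be computed from $g$. There is a sequence $d=d_m\to\infty$, not depending on $g$, the $F_k$, $h$ or $M$, for which (a) and (b) hold.
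\begin{enumerate}
\item[(a)] Under \eqref{eq:model} with $K\le m^{1/6}$, rule \eqref{eq:extra} rejects with probability tending to zero. Adding it therefore leaves the level in Corollary \ref{co:level}(a) unchanged.
\item[(b)] Under \eqref{eq:local} with $\liminf\op{M}/(np)^{1/4}>1$, rule \eqref{eq:extra} rejects with probability tending to one.
\end{enumerate}
The constant $1$ cannot be lowered. Let $K_0=0$, and let $h$ and $F_0$ be known. For each $\vartheta\in(0,1)$ there is a random admissible $M$, with $\op{M}/(np)^{1/4}\to\vartheta$ in probability, against which no test has both error probabilities tending to zero.
\end{theorem}
\begin{proof}
Fix $f=f_l$. The matrix $f(V)-f(U)$ is a fixed linear combination of matrices $\Delta(t)$. By Lemma \ref{lm:crude}, its norm is $o(\sqrt m)$ w.h.p., under both \eqref{eq:model} and \eqref{eq:local}.

(a) Lemma \ref{lm:reg} gives $\op{f(U)}=\sqrt n+\sqrt p+o(1)$ w.h.p. So for each fixed $d$, the rejection probability is at most $1/d$ for all $m\ge m_d$ and all partitions with $K\le m^{1/6}$. Take $m_d$ increasing and put $d_m=\max\{d:m_d\le m\}$.

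(b) Choose $f=f_l$ so close to $h$ that $\langle f,h\rangle\liminf\op{M}/(np)^{1/4}>1$. Independently for each entry, couple $U_{ij}$ with a uniform variable $U^\circ_{ij}$ so that they differ with probability $O(m^{-1/2})$. The entries of $f(U)-f(U^\circ)$ are independent and bounded, with means $\langle f,h\rangle M_{ij}$ and variances $O(m^{-1/2})$. Bernstein's inequality gives
\[
\op{f(U)-f(U^\circ)-\langle f,h\rangle M}\prec m^{1/4}.
\]

The matrix $f(U^\circ)$ has bounded i.i.d.\ standardized entries. By \cite[Theorem 2.2]{Ding}, adding to it a deterministic matrix of fixed rank and norm at least $(1+c')(np)^{1/4}$ produces a norm of at least $(1+c'')(\sqrt n+\sqrt p)$, with probability tending to one. That theorem asks for distinct singular values. Along subsequences, this can be arranged by changing $M$ by an arbitrarily small multiple of $\sqrt m$ in norm. Finally, $d_m\ge l$ and $1/d_m<c''/2$ for large $m$.

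For the lower bound we use the second moment method, as in \cite{BMVVX,PWBM}. Let $a\in\{\pm1\}^n$ and $b\in\{\pm1\}^p$ be independent and uniform, and let $\Pi$ be the projection orthogonal to the constant vector. Put $M=\vartheta(np)^{-1/4}(\Pi a)b^\top$. This matrix is admissible, is constant on at most four submatrices, and has the required norm. Let $M'$ be an independent copy. The second moment of the likelihood ratio is
\[
\E\prod_{i,j}(1+M_{ij}M'_{ij})\le\E\exp\Big(\frac{\vartheta^2\langle a,\Pi a'\rangle\langle b,b'\rangle}{\sqrt{np}}\Big)\le\E\exp\Big(\frac{\vartheta^4\langle b,b'\rangle^2}{2p}\Big)\le(1-\vartheta^4)^{-1/2}.
\]
By the Cauchy--Schwarz inequality, a test whose level tends to zero has power tending to zero.
\end{proof}

\section{Discussion}\label{sec:disc}

The $TW_1$ law appears in \eqref{eq:TW} for a different reason than in \cite{WS}. Near $t_0$, each single threshold has $TW_2$ fluctuations. The operator norm decorrelates when the threshold moves by order $m^{-1/3}$, and on the same scale its expectation drops by the size of one fluctuation. The maximum over this window turns $TW_2$ into $TW_1$. The complex version can thus use the existing tables, at the price of an arbitrary pairing of columns. For the real version we know no closed form, and the quantiles have to be simulated.

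Several limitations remain. The exact level needs consistent localization, and the search in Corollary \ref{co:level}(b) takes exponential time. We do not claim that the exponent $1/6$ in (iii) is sharp. The sequence $d_m$ in Theorem \ref{th:local} is not explicit. Theorem \ref{th:inv} also applies when $\varphi$ is constant on an interval, but we have not identified the limit in that case. Finally, we report no numerical experiments, so the accuracy of the limit laws at moderate matrix sizes is untested.

\section{Conclusion}\label{sec:conc}

We proved a Kolmogorov--Smirnov theorem for the operator norm of a matrix with independent entries and proportional dimensions. For a correct partition into at most $m^{1/6-\epsilon}$ groups, the null limit is the maximum of an Airy process minus a parabola, whatever the distributions. The resulting test addresses the hypothesis that the entries of each bicluster are identically distributed. With a supplementary rule, it attains the sharp worst-case threshold for dense low-rank local alternatives.

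\begin{appendices}

\section{Two resolvent estimates}\label{ap:res}

For a real $n\times p$ matrix $X$, let
\[
\cH(X)=\begin{pmatrix}0&X\Gamma\\(X\Gamma)^*&0\end{pmatrix}.
\]
Its largest eigenvalue is $\nb{X}$. For a matrix unit we have
\begin{equation}\label{eq:unit}
\cH(e_ie_j^\top)=\omega e_ae_b^*+\bar\omega e_be_a^*,\qquad|\omega|\le1,
\end{equation}
where $a$ and $b$ index the corresponding row and column of $X\Gamma$. Given $\eta>0$, define the positive definite matrix
\[
R(X)=\big(\nb{X}+\eta-\cH(X)\big)^{-1},\qquad\op{R(X)}=1/\eta .
\]

\begin{lemma}\label{lm:reg}
Let $X$ have independent entries with mean $0$, variance $1$, and uniformly bounded moments of each order. Let $\eta=m^{-1/2+\rho}$ with fixed $\rho\in(0,1/3]$. Then $\nb{X}-\mu\prec m^{-1/6}$, and $v^*R(X)v\prec m^{-1/2}$ uniformly over deterministic unit vectors $v$.
\end{lemma}
\begin{proof}
The matrix $B=X\Gamma$ has independent centered entries with $\E|B_{ab}|^2=1$. The first claim is eigenvalue rigidity \cite[Theorem 2.10]{BEKYY}.

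Put $z=\nb{X}+\eta+\mathrm{i}\eta$. For $x\ge\eta$ we have $1/x\le2\operatorname{Re}(x+\mathrm{i}\eta)^{-1}$, so
\[
R(X)\preceq2\operatorname{Re}(z-\cH(X))^{-1}.
\]
The diagonal blocks of $(z-\cH(X))^{-1}$ are $z(z^2-BB^*)^{-1}$ and $z(z^2-B^*B)^{-1}$.

W.h.p.\ the point $z^2/\sqrt{nq}$ lies within $o(1)$ of the upper Marchenko--Pastur edge and has imaginary part of order $m^{-1+\rho}$. The isotropic local law \cite[Theorem 2.4, Remarks 2.6 and 2.11]{BEKYY} holds simultaneously at all such points. It implies that the quadratic forms of $(z^2-BB^*)^{-1}$ and $(z^2-B^*B)^{-1}$ at deterministic unit vectors are $\prec m^{-1}$. This proves the claim for $v$ supported on one block. The general case follows because $R(X)$ is positive definite.
\end{proof}

With $R=R(X)$, we measure a perturbation $W$ by the norm
\[
\nr{W}=\op{R^{1/2}\cH(W)R^{1/2}}.
\]
By \eqref{eq:unit}, $\nr{e_ie_j^\top}\le2\max_aR_{aa}$.

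\begin{lemma}\label{lm:stab}
If $\nr{W}\le1/2$, then $\big|\nb{X+W}-\nb{X}\big|\le\eta/2$ and $R(X+W)\preceq3R(X)$.
\end{lemma}
\begin{proof}
Let $L=R^{-1}-\cH(W)$. The hypothesis gives $\frac12R^{-1}\preceq L\preceq\frac32R^{-1}$. So the smallest eigenvalue of $L$, which is $\eta'=\nb{X}+\eta-\nb{X+W}$, lies in $[\eta/2,3\eta/2]$. This is the first claim. Since $\eta-\eta'\ge-\eta'/3$ and $L\succeq\eta'$,
\[
R(X+W)^{-1}=L+\eta-\eta'\succeq\tfrac23L\succeq\tfrac13R^{-1}. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:inv}}\label{ap:inv}

We use Lindeberg's method \cite{Cha} with a smoothed maximum, as in \cite{CCK}, and we smooth over the eigenvalues and over $\theta$ at the same time. The third-order term needs an extra cancellation. It corresponds to the gain from an unpaired index in Green function comparison \cite{EYY,SX}, and we obtain it from a sign symmetry.

Let $\eta=m^{-1/2+\rho}$ with $\rho>0$ small. For a family $\bX=(X(\theta))_{\theta\in\Theta}$ of matrices define
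\[
Z(\bX)=\sum_\theta\Tr e^{\varphi_\theta\cH(X(\theta))/\eta},\qquad\Phi=\eta\log Z,\qquad\Lambda(\bX)=\sqrt m\max_{\theta,a}R(X(\theta))_{aa}.
\]
Then $|\Phi-\max_\theta\varphi_\theta\nb{X(\theta)}|\le C\eta\log m$. Mollifying $\psi$ at scale $\eta$ changes it by $O(\eta)$. We may therefore assume $|\psi^{(l)}|\le C\eta^{1-l}$ for $1\le l\le6$. Since $\rho$ is arbitrary, it suffices to show that the two expectations of $\Psi=\psi\circ\Phi$ differ by $\prec\eta$.

\paragraph{Step 1: derivatives.}
For a position $e=(i,j)$ and $y\in\mathbb{R}^\Theta$, let $ye$ denote the family $(y(\theta)e_ie_j^\top)_\theta$. We claim that, for $1\le k\le6$ and all $\bX$,
\begin{equation}\label{eq:der}
\big|\mathrm{D}^k\Psi(\bX)[y_1e^{(1)},\dots,y_ke^{(k)}]\big|\le C\eta\Big(\frac{\Lambda(\bX)}{\sqrt m}\Big)^k\prod_{l=1}^k\lVert y_l\rVert_\infty .
\end{equation}
We may assume $\lVert y_l\rVert_\infty\le1$. Fix $\theta$, and write $H=\cH(X(\theta))$, $\lambda=\nb{X(\theta)}$, and $Q(s)=e^{-s\varphi_\theta(\lambda-H)/\eta}$. By Duhamel's formula, the $k$th derivative of $\Tr e^{\varphi_\theta H/\eta}$ is a sum of $(k-1)!$ terms of the form
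\[
\Big(\frac{\varphi_\theta}{\eta}\Big)^ke^{\varphi_\theta\lambda/\eta}\int_{s_l\ge0,\ s_1+\dots+s_k=1}\Tr\big(W_1Q(s_1)\cdots W_kQ(s_k)\big)\,ds_1\cdots ds_{k-1},
\]
where each $W_l$ has the form \eqref{eq:unit}.

For $x\ge0$, both $\int_0^1e^{-s\varphi_\theta x/\eta}ds$ and $\sup_{s\ge1/6}e^{-s\varphi_\theta x/\eta}$ are at most $C\eta/(\eta+x)$. Also $|Q_{ab}|\le(Q_{aa}+Q_{bb})/2$. Hence
\[
\int_0^1|Q(s)_{ab}|\,ds+\sup_{s\ge1/6}|Q(s)_{ab}|\le C\eta\Lambda/\sqrt m .
\]

The trace is a sum of $2^k$ products, each containing one entry of each $Q(s_l)$. Split the simplex according to which $s_l$ is largest. This $s_l$ is at least $1/6$, so we bound its factor by the supremum and integrate the other $k-1$ factors over $[0,1]$. The derivative is thus at most $C(\Lambda/\sqrt m)^ke^{\varphi_\theta\lambda/\eta}$ in absolute value. Summing over $\theta$ gives $|\mathrm{D}^kZ|\le C(\Lambda/\sqrt m)^kZ$. The chain rule then gives $|\mathrm{D}^k\Phi|\le C\eta(\Lambda/\sqrt m)^k$, and applying it once more gives \eqref{eq:der}.

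\paragraph{Step 2: control of $\Lambda$.}
A \emph{hybrid} is a family whose entry vectors are independent, each with the law of $\xi$ or of $\zeta$. By Lemma \ref{lm:reg} and a union bound, $\Lambda\prec1$ for every hybrid. By Lemma \ref{lm:stab}, the same holds for the supremum of $\Lambda$ over all families obtained from the hybrid by changing two given entry vectors by at most $m^{1/8}$ in the sup norm.

Moreover, $\Lambda\le m$ always, and all moments of $\lVert\zeta\rVert_\infty$ are $\prec1$. So any $k$th derivative in directions given by copies of $\xi$ or $\zeta$ has expected absolute value $\prec\eta m^{-k/2}$. This holds uniformly along the Taylor segments used below.

\paragraph{Step 3: replacement.}
Replace the $np$ entry vectors one at a time. Consider the step at position $e=(i,j)$, and let $\bX^0$ be the current hybrid with that entry set to zero. Expand $\Psi$ around $\bX^0$, with a fourth-order remainder. The terms of order at most two have the same expectation for $\xi$ and $\zeta$. The third-order term for $\zeta$ has expectation zero. Hence
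\[
\Big|\E\Psi(\bX^0+\xi e)-\E\Psi(\bX^0+\zeta e)-\tfrac16\E\Psi_3(\bX^0)\Big|\prec\eta m^{-2},
\]
where $\Psi_3(\bX)=\mathrm{D}^3\Psi(\bX)[\xi e,\xi e,\xi e]$.

To bound $\E\Psi_3(\bX^0)$, condition on $\xi$ and replace the other entries of row $i$ by Gaussian vectors, one at a time. Each replacement preserves the first two moments. Its cost is a third-order Taylor remainder of $\Psi_3$, which is a sixth derivative of $\Psi$ and has expectation $\prec\eta m^{-3}$. The total cost is $\prec\eta m^{-2}$.

After these replacements, the law of the family is invariant under changing the sign of row $i$ for all $\theta$ at once. This change preserves $\Psi$ and reverses the direction $\xi e$. It therefore changes the sign of $\Psi_3$, whose expectation must be zero. We conclude that $\E\Psi_3(\bX^0)\prec\eta m^{-2}$. Summing over the $np$ positions gives a total error $\prec\eta$. \qed

\section{Proofs of Lemmas \ref{lm:crude} and \ref{lm:fine}}\label{ap:rank}

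\begin{proof}[Proof of Lemma \ref{lm:crude}]
Let $\rho_k=(\log m)/\sqrt{N_k}$. For $x\in[0,1]$, the number of entries of $\cI_k$ with $U_{ij}\le x$ has mean $xN_k$. Apply Hoeffding's inequality at those of the points $x=t\pm\rho_k$ that lie in $[0,1]$. W.h.p., entries with $U_{ij}\le t-\rho_k$ have $V_{ij}\le t$, and entries with $U_{ij}>t+\rho_k$ have $V_{ij}>t$. Thus
\[
|\Delta_{ij}(t)|\le B_{ij}:=\one\{|U_{ij}-t|\le\rho_{g_{ij}}\},
\]
and $\op{\Delta(t)}\le\op{B}$.

The $B_{ij}$ are independent, with means at most $4\rho_{g_{ij}}$. The Frobenius norm of $\E B$ is at most $4\sqrt{K+1}\log m$. In any row or column, the variances sum to at most
\[
\sum_k4\rho_k\min(N_k,Cm)\le C(K+1)\sqrt m\log m .
\]
Bernstein's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:fine}]
Write $Y=Y(t)$, $\Delta=\Delta(t)$ and $\sigma=\sqrt{t(1-t)}$. Put
\[
\eta=m^{-1/6-\epsilon},\qquad R=R(Y/\sigma),\qquad r=m^{-1/2},\qquad\chi=\sqrt{r/\eta}=m^{-1/6+\epsilon/2}.
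\]
Lemma \ref{lm:reg} gives $v^*Rv\prec r$ for deterministic $v$ with $\lVert v\rVert\le1$, and (iii) gives $(K+1)\chi\le2m^{-\epsilon/2}$. By Lemma \ref{lm:stab}, it suffices to prove $\nr{\Delta}\prec m^{-\epsilon/4}$.

Condition on $Y$. Let $n_k$ be the number of entries of $\cI_k$ with $U_{ij}\le t$, and let $d_k=|n_k-\lfloor tN_k\rfloor|$. If $n_k\le\lfloor tN_k\rfloor$, let $\Omega_k$ be the part of $\cI_k$ where $U_{ij}>t$. Otherwise let $\Omega_k$ be the part where $U_{ij}\le t$. On $\cI_k$, the matrix $\Delta$ is, up to a sign determined by $Y$, the indicator of a uniformly random $d_k$-element subset of $\Omega_k$. These subsets are conditionally independent.

Put $\pi_k=d_k/|\Omega_k|\le1$. Hoeffding's inequality gives $d_k\prec\sqrt{N_k}$. It also gives $|\Omega_k|\ge t_1N_k/2$ w.h.p.\ whenever $N_k$ exceeds a fixed positive power of $m$. Hence $\pi_k\prec N_k^{-1/2}$ for all $k$.

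\emph{The fluctuation.} For a position $e=(i,j)$, let $T_e=R^{1/2}\cH(e_ie_j^\top)R^{1/2}$, and let $\bar r=\max_aR_{aa}\prec r$. By \eqref{eq:unit},
\[
\op{T_e}\le2\bar r,\qquad T_e^2\preceq2\bar r\,R^{1/2}(e_ae_a^*+e_be_b^*)R^{1/2}.
\]
So $\sum_{e\in\cI_k}T_e^2\preceq2\bar r\,R^{1/2}L_kR^{1/2}$, where $L_k$ is diagonal and nonnegative, with trace $2N_k$ and entries at most $Cm$. We bound the norm of $R^{1/2}L_kR^{1/2}$ both by its trace and by $Cm/\eta$, and take the geometric mean:
\[
\pi_k\Big\lVert\sum_{e\in\cI_k}T_e^2\Big\rVert_{\mathrm{op}}\prec N_k^{-1/2}\,r\,\sqrt{N_kr\cdot m/\eta}=\chi .
\]
The trace exponential is convex. Applied to one group at a time, Hoeffding's comparison shows that its expectation under sampling without replacement is at most its expectation under sampling with replacement \cite{GN}. Bernstein's inequality therefore applies conditionally on $Y$, and
\[
\nr{\Delta-\E[\Delta\mid Y]}\prec\sqrt{(K+1)\chi}+r\prec m^{-\epsilon/4}.
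\]

\emph{The conditional mean.} Let $Y_{\cI}$ denote $Y$ with the entries outside $\cI$ set to zero. We have $\E[\Delta\mid Y]=\sum_k\pm\pi_k\one_{\Omega_k}$, and $\one_{\Omega_k}$ equals $t\one_{\cI_k}+Y_{\cI_k}$ or $(1-t)\one_{\cI_k}-Y_{\cI_k}$. We show that every deterministic set $\cI$ of $N$ entries satisfies
\begin{equation}\label{eq:mask}
\nr{\one_{\cI}}+\nr{Y_{\cI}}\prec\sqrt N\chi .
\end{equation}
This gives $\nr{\E[\Delta\mid Y]}\prec(K+1)\chi\le2m^{-\epsilon/2}$ and completes the proof.

For the first term in \eqref{eq:mask}, split the singular value decomposition of $\one_{\cI}$ at the level $y=\sqrt{Nr\eta}$. The singular values above $y$ sum to at most $N/y$. Their singular vectors $u,v$ are deterministic, so $\nr{uv^\top}\prec r$. The remaining part has operator norm at most $y$. Hence
\[
\nr{\one_{\cI}}\prec Nr/y+y/\eta=2\sqrt N\chi .
\]

For the second term, let $\nu_i$ and $\nu'_j$ count the entries of $\cI$ in row $i$ and in column $j$. Let $\cI'$ be the part of $\cI$ where $\nu_i\ge\nu'_j$. Write $Y_{\cI'}=\operatorname{diag}(\sqrt{\nu_i})\,Q$, where $Q_{ij}=Y_{ij}/\sqrt{\nu_i}$ on $\cI'$ and $Q_{ij}=0$ elsewhere. The entries of $Q$ are independent, centered and bounded by $1$. Their variances sum to at most $1$ in each row. The same holds in each column, because $1/\nu_i\le1/\nu'_j$ on $\cI'$. So $\op{Q}\prec1$, and
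\[
\nr{Y_{\cI'}}\le2\Big(\sum_i\nu_iR_{ii}\Big)^{1/2}\op{Q}\,\op{R}^{1/2}\prec\sqrt{Nr/\eta}=\sqrt N\chi .
\]
The same argument with $\operatorname{diag}(\sqrt{\nu'_j})$ on the right handles $\cI\setminus\cI'$, since each row of $\Gamma$ has a single nonzero entry, of modulus at most $1$.
\end{proof}

\section{Proof of Lemma \ref{lm:gauss}}\label{ap:gauss}

Change the time variable to
\[
s=\tfrac12\log\frac{t}{1-t}-\tfrac12\log\frac{t_0}{1-t_0}.
\]
The standardized Brownian bridge then has covariance $e^{-|s-s'|}$. So $(\zeta_{ij}(t))_{ij}=G(s)$, where $G$ is the stationary matrix Ornstein--Uhlenbeck process $dG=-G\,ds+\sqrt2\,dB$. Write $\tilde\varphi(s)=\varphi(t)$. By (ii), on the compact range of $s$ under consideration,
\[
\tilde\varphi(s)=1-\kappa s^2/2+o(s^2),\qquad0<\tilde\varphi(s)\le1-c's^2 .
\]

The squared singular values of $G(s)\Gamma$ form the stationary Laguerre process with parameter $\beta$. Its edge limit is the Airy$_\beta$ line ensemble \cite[Theorems 1.16 and 7.2]{HZ}. In our normalization, this says that
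\begin{equation}\label{eq:HZ}
\cA_m(\tau):=\frac{\nb{G(2\gamma^2\tau)}-\mu}{\gamma}\rightsquigarrow\cA^{(\beta)}(\tau),
\end{equation}
uniformly on compact sets of $\tau$. The time scale is the one for which $\cA_m$ has quadratic variation $(4/\beta)\,d\tau$, as does the scaled Dyson Brownian motion that defines $\cA^{(\beta)}$.

The variable $(\mathcal{M}_\zeta-\mu)/\gamma$ is the maximum, over a grid of mesh $o(1)$, of
\[
\mathcal{B}_m(\tau)=\tilde\varphi(2\gamma^2\tau)\cA_m(\tau)-\frac\mu\gamma\big(1-\tilde\varphi(2\gamma^2\tau)\big).
\]
Since $2\mu\gamma^3\to c_0$, the process $\mathcal{B}_m$ converges in law to $\cA^{(\beta)}(\tau)-c\tau^2$, uniformly on compact sets. On its whole range,
\begin{equation}\label{eq:upper}
\mathcal{B}_m(\tau)\le|\cA_m(\tau)|-c''\tau^2 .
\end{equation}

\paragraph{Large values of $\tau$.}
We use the forward--backward decomposition of Lyons and Zheng \cite{LZ}. Let $f$ be smooth and $1$-Lipschitz in the Frobenius norm, and fix $s_1>0$. Apply It\^o's formula to $G$ and to its time reversal on $[0,s_1]$, which has the same law. The drift terms cancel, leaving
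\[
f(G(s))-f(G(0))=\tfrac12\big(\mathcal{N}_s+\bar{\mathcal{N}}_{s_1-s}-\bar{\mathcal{N}}_{s_1}\big).
\]
Here $\mathcal{N}$ and $\bar{\mathcal{N}}$ are martingales, each in its own filtration, with quadratic variation at most $2s_1$. Doob's inequality gives
\[
\E\sup_{0\le s\le s_1}|f(G(s))-f(G(0))|^2\le Cs_1 .
\]
By uniform approximation, this also holds for $f=\nb{\cdot}$. After rescaling, and using reversibility for negative times,
\[
\E\sup_{|\tau|\le T}|\cA_m(\tau)-\cA_m(0)|^2\le CT .
\]
Markov's inequality on dyadic ranges of $|\tau|$ now yields
\[
\Pr\big(|\cA_m(\tau)-\cA_m(0)|>c''\tau^2/2\ \text{for some }|\tau|\ge T\big)\le CT^{-3}.
\]
The variables $\cA_m(0)$ are tight. So by \eqref{eq:upper}, $\sup_{|\tau|\ge T}\mathcal{B}_m(\tau)\to-\infty$ in probability as $T\to\infty$, uniformly in large $m$. By \eqref{eq:HZ} and Fatou's lemma, the second moment bound also holds for $\cA^{(\beta)}$, and the same conclusion follows for $\cA^{(\beta)}(\tau)-c\tau^2$. This proves that $\cS_{\beta,c}$ is finite and that $(\mathcal{M}_\zeta-\mu)/\gamma\rightsquigarrow\cS_{\beta,c}$.

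\paragraph{Continuity.}
The variable $\mathcal{M}_\zeta$ is a convex function of a Gaussian vector. Its distribution function is therefore log-concave \cite{Pre}, and so is that of the limit. It suffices to show that the latter is positive at every $x\in\mathbb{R}$.

Choose $T$ so that, for large $m$, the event that $\mathcal{B}_m\le x$ at all grid points with $|\tau|\ge T$ has probability at least $1/2$. The law $TW_\beta$ has full support. By continuity and stationarity, we can cover $[-T,T]$ with finitely many intervals such that, on each of them, $\sup\cA^{(\beta)}<x$ with positive probability.

For any set of grid points, the event that $\mathcal{B}_m\le x$ on that set is convex and symmetric in the underlying Gaussian vector. By the Gaussian correlation inequality \cite{Roy}, the probability that $\mathcal{B}_m\le x$ on the whole grid is at least the product of the probabilities for these finitely many pieces. This product stays bounded away from zero. Hence $\Pr(\cS_{\beta,c}\le x)>0$. \qed

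\section{A distribution-free submatrix localization algorithm}\label{ap:loc}

The following polynomial-time algorithm applies the projection method of McSherry \cite{McS} at every threshold.
\begin{enumerate}
\item For each pair of rows $i\ne i'$, delete these two rows. For each remaining value $x$, let $\Pi_x$ project onto the top $K_0+1$ right singular vectors of the remaining part of $(\one\{A_{ab}\le x\})_{ab}$. Link $i$ and $i'$ if, for all these $x$,
\begin{equation}\label{eq:link}
\big\lVert\Pi_x\big(\one\{A_{ij}\le x\}-\one\{A_{i'j}\le x\}\big)_j\big\rVert\le\log m .
\end{equation}
The connected components are the row classes. Find the column classes in the same way.
\item The products of row classes and column classes are the cells. Merge cells whose empirical distribution functions are within $m^{-1/2}$ in the sup norm.
\item If the result is a structure with at most $K_0$ biclusters, output it as $\hat g$. Otherwise reject (N).
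\end{enumerate}

\begin{proposition}
Assume \eqref{eq:model}, (i) and (ii), and let $g$ be a bicluster structure with $K$ fixed. Suppose that every row and every column of the array $g$ occurs at least $c'm$ times. If $K\ge1$, suppose also that $\delta\ge(\log m)^2/\sqrt m$. Then, for $K_0=K$, $\Pr(\hat g=g)\to1$. The sequential test based on \eqref{eq:rule} satisfies $\Pr(\hat K=K)\to1-\alpha$.
\end{proposition}
\begin{proof}
The matrix $P(x)=(F_{g_{ij}}(x))_{ij}$ has rank at most $K+1$. Let $P^-(x)$ be this matrix without rows $i$ and $i'$. On the event in \eqref{eq:noise},
\[
\op{P^-(x)(I-\Pi_x)}\le2\op{\Xi(x)}\le C\sqrt m .
\]
Each row $P_i(x)$ of $P(x)$ occurs at least $c'm-2$ times in $P^-(x)$. Hence $\lVert(I-\Pi_x)P_i(x)\rVert\le C$.

Rows $i$ and $i'$ are independent of $x$ and $\Pi_x$. By Hoeffding's inequality, with probability $1-o(1)$ the left side of \eqref{eq:link} equals
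\[
\lVert P_i(x)-P_{i'}(x)\rVert+O(\sqrt{\log m})
\]
for all $O(m^4)$ triples $(i,i',x)$. So equal rows of $g$ are linked.

Two unequal rows carry labels $k\ne l$ on at least $c'm$ columns. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution functions of the remaining entries of $\cI_k$ and $\cI_l$ are w.h.p.\ within $(\log m)/m$ of $F_k$ and $F_l$. They differ most at one of the remaining values $x$, and there $|F_k(x)-F_l(x)|\ge\delta/2$. Then $\lVert P_i(x)-P_{i'}(x)\rVert\ge\delta\sqrt{c'm}/2$, so the two rows are not linked. The same argument applies to the columns.

Each cell has order $m^2$ entries. The Dvoretzky--Kiefer--Wolfowitz inequality therefore shows that step 2 merges exactly the cells of the same group. Thus $\Pr(\hat g=g)\to1$.

For $K_0<K$, the hypothesis is rejected with probability tending to one, either in step 3 or by Theorem \ref{th:alt}. For $K_0=K$, Corollary \ref{co:level}(a) applies.
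\end{proof}

\end{appendices}

\end{document}
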